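# Stochastic Bandits with ReLU Neural Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the stochastic bandit whose mean reward is a sum of $k$ ReLU neurons in dimension $d$. Xu, Bastani, Goel and Bastani (2024) bound the regret of their OFU-ReLU algorithm by $\tilde O(k^{14}d^3(\nu_*^{-8}\vee d^4)+kd\sqrt T)$, where $\nu_*$ is the gap of the optimal action. We give a short proof of this theorem. The neurons are identified by averaging the network over two Gaussians that are narrow in one direction, and the gap is bounded by adding or removing one neuron. The same proof lowers the first term to $k^8d^2/\nu_*^4$ and shows that $\nu_*\ge 1/(2k)$. It follows that regret $\tilde O(k^{12}d^2+kd\sqrt T)$ is attainable without knowing the gap and without assuming that the neurons are separated.

## 1. Introduction

In a stochastic bandit problem, a learner chooses actions $x_t$, sees noisy values of an unknown reward function, and competes with the best action. For linear rewards, the optimistic algorithm OFUL has regret $\tilde O(d\sqrt T)$ (Abbasi-Yadkori et al., 2011). Neural network rewards are harder. Analyses through the neural tangent kernel depend on an information gain that can grow polynomially in $T$ (Zhou et al., 2020; Kassraie & Krause, 2022), and a single ReLU with a bias is already intractable (Dong et al., 2021; Foster et al., 2021).

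Xu et al. (2024, Theorem 4.3) obtain the $\sqrt T$ rate for sums of $k$ bias-free ReLUs with unit weight vectors. Their algorithm explores at random, fits a network by least squares, freezes the fitted activation indicators, and runs OFUL. They bound its regret by
$$\tilde O\big(k^{14}d^3(\nu_*^{-8}\vee d^4)+kd\sqrt T\big).\tag{1}$$
The hard step is to show that a network with small prediction error has nearly the right neurons. They compare a band of the sphere with a cylinder and cut the cylinder into segments. They then discard the segments that meet other neurons' hyperplanes, solve an approximation problem on each remaining segment, and balance the errors using ratios of sphere areas. Separate perturbation arguments give $\nu_*>0$, and a batched algorithm deals with unknown $\nu_*$.

**Contribution.** We keep their algorithm and their reduction to a linear bandit, and replace both geometric arguments.

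*First, we identify the neurons using only the mean of a rectified Gaussian.* Under a centered Gaussian input, the mean output of a network is proportional to a sum of $k$ standard deviations. If the input is narrow in a direction $u$, changing that width has little effect on any neuron far from $\pm u$. Comparing two widths therefore detects a neuron near $\pm u$.

*Second, expanding one square gives $\nu_*\ge1/(2k)$.* The learner thus knows a valid gap in advance, and batching is unnecessary.

The full proof is in Appendices A–D. Its outside ingredients are the volumetric covering bound and two standard linear bandit lemmas, on which the original proof also rests. Appendix E settles a point that the original proof does not address, namely the reuse of exploration samples inside OFUL (see §4.2).

### 1.1 Other Related Work

We know of no proof of (1) other than the original. The idea of finding a missing neuron by testing the residual near its hyperplane appears there, and earlier in Zhou et al. (2021, Lemma 8), who construct a test function for separated neurons. Zhong et al. (2017) prove local strong convexity of the loss, which is akin to Step 1 of Appendix E. Zheng (2026) obtains direction recovery for positive ReLU networks, alongside a separation-free learner built from Hermite moments, tensor compression and Gaussian localization.

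Shrinking a Gaussian in one direction is a known device for learning halfspaces (Diakonikolas et al., 2018). What we add is the comparison of two exact means. Our gap bound uses the extremal argument from Bang's (1951) solution of the plank problem. Our least squares lemma is a standard fast-rate bound (see, e.g., Liang et al., 2015), which we prove for completeness.

## 2. Problem Formulation

**Notation.** Let $\mathcal X$ be the unit sphere of $\mathbb R^d$ and $\mu$ its uniform probability measure. We write $\|\cdot\|$ for the Euclidean norm, $\|w\|_V=\sqrt{w^\top Vw}$, and $\|h\|_\infty=\sup_{\mathcal X}|h|$. As in (1), the positive numbers $\sigma,\alpha_0,\lambda$ below count as constants, and $\tilde O$ hides logarithms.

**ReLU Neural Network.** For $\Theta=(\theta_1,\dots,\theta_k)\in\mathcal X^k$, put
$$f_\Theta(x)=\sum_{i=1}^k g(\theta_i^\top x),\qquad g(z)=\max(z,0).$$
Thus $0\le f_\Theta\le k$ on $\mathcal X$. Observations have the form $y_t=f_{\Theta^*}(x_t)+\xi_t$, with i.i.d. centered $\sigma$-subgaussian noise. Given $n$ observations at i.i.d. points $x_t\sim p$ on $\mathcal X$, the *least squares estimate* $\tilde\Theta$ minimizes $\sum_t(f_\Theta(x_t)-y_t)^2$ over $\mathcal X^k$, or over a closed subset containing $\Theta^*$.

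**Assumptions.** We work under the hypotheses of Xu et al. (2024).

**Assumption 2.1.** Every true neuron $\theta_i^*$ is a unit vector.

**Assumption 2.2.** For $i\ne j$, we have $\|\theta_i^*\pm\theta_j^*\|\ge\alpha_0$.

**Assumption 2.3.** The exploration law $p$ satisfies $\mathbb E_\mu|f_\Theta-f_{\Theta^*}|\le\mathbb E_p|f_\Theta-f_{\Theta^*}|$ for all $\Theta\in\mathcal X^k$, whichever admissible $\Theta^*$ is the true one.

The last condition is the one in their Theorem 3.2, and $p=\mu$ satisfies it. Appendices A–D use it only at the true $\Theta^*$.

**ReLU Bandit.** The learner picks $x_t\in\mathcal X$ and observes $y_t$, for $t=1,\dots,T$. Fix any maximizer $x^*$ of $f_{\Theta^*}$ on $\mathcal X$. The regret and the gap are
$$R_T=\sum_{t=1}^T r_t,\qquad r_t=f_{\Theta^*}(x^*)-f_{\Theta^*}(x_t)\le k,\qquad \nu_*=\min_j|\theta_j^{*\top}x^*|.$$

## 3. Parameter Estimation for ReLU Neural Networks

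Let $\rho(\Theta,\Theta^*)$ be the least $\rho$ such that every neuron of either network lies within distance $\rho$ of a neuron of the other, up to sign. Suppose Assumption 2.2 holds and $\rho<\alpha_0/2$. Then two true neurons cannot share a partner, so the neurons are matched by a bijection.

Our first result turns prediction error into parameter error. It needs neither separation nor a smallness condition.

**Proposition 3.1.** *Let $\Theta,\Theta^*\in\mathcal X^k$ and $\eta=\mathbb E_\mu|f_\Theta-f_{\Theta^*}|$. Then*
$$\rho(\Theta,\Theta^*)\le12\,k\,d^{1/4}\sqrt\eta.$$

The proof is in Appendix A. Combining it with a least squares bound gives the following theorem, proved in Appendix B.

**Theorem 3.2.** *Under Assumptions 2.1 and 2.3, for any $\delta\in(0,1)$, with probability at least $1-2\delta$,*
$$\rho(\tilde\Theta,\Theta^*)\le\rho_n:=32\left(\frac{k^5(k\vee\sigma)^2d^2\log(3kn/\delta)}{n}\right)^{1/4}.$$

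The corresponding rate in Xu et al. (2024, Theorem 3.2) is $\tilde O((k^{13}d^3/n)^{1/8})$. Ours is at least as good for $n\ge kd$, and theirs is trivial for smaller $n$.

## 4. Algorithms for ReLU Bandits

### 4.1 Algorithm Design

OFU-ReLU searches only among actions that stay away from the estimated hyperplanes. The next result, proved in Appendix C, says how much room the optimal action leaves.

**Proposition 4.1.** *Under Assumption 2.1, $\nu_*\ge1/(2k)$.*

Given $\tilde\Theta$ and $\nu>0$, put $J_i(x)=\mathbb 1(\tilde\theta_i^\top x\ge0)$. The search region and features of Xu et al. (2024) are
$$\tilde{\mathcal X}=\{x\in\mathcal X:\min_i|\tilde\theta_i^\top x|\ge\nu/2\},\qquad 
\phi(x)=\big(J_i(x)\,x,\ (\tfrac12-J_i(x))\,x\big)_{i=1}^k\in\mathbb R^{2kd}.$$
The following lemma is their reduction, in a form that does not require a bijection. It is also proved in Appendix C.

**Lemma 4.2.** *Suppose $\nu\le\nu_*$ and $\rho:=\rho(\tilde\Theta,\Theta^*)\le\nu/2$. Then $x^*\in\tilde{\mathcal X}$, and $f_{\Theta^*}=\phi^\top w^*$ on $\tilde{\mathcal X}$ for some $w^*$ with $\|w^*\|\le\sqrt5\,k$. If Assumption 2.2 holds and $\rho<\alpha_0/2$, then $\|w^*\|\le\sqrt{5k}$.*

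### 4.2 OFU-ReLU Algorithm

Write $\phi_t=\phi(x_t)$. From a set $D_t$ of earlier rounds, OFUL forms
$$V_t=\lambda I+\sum_{\tau\in D_t}\phi_\tau\phi_\tau^\top,\qquad \hat w_t=V_t^{-1}\sum_{\tau\in D_t}y_\tau\phi_\tau,\qquad \mathcal C_t=\{w:\|w-\hat w_t\|_{V_t}\le\beta_t\},$$
where $\beta_t=\sigma\sqrt{\log\det(V_t/\lambda)+2\log(1/\delta')}+\sqrt\lambda\,S$.

> **Algorithm 1: OFU-ReLU** (Xu et al., 2024)
>
> **Input:** $t_0,\nu,\lambda,S,\delta'$.
> 1. For $t\le t_0$, play $x_t\sim p$ independently.
> 2. Compute the least squares estimate $\tilde\Theta$ from these rounds.
> 3. For $t>t_0$, play an $x_t\in\tilde{\mathcal X}$ maximizing $\max_{w\in\mathcal C_t}w^\top\phi(x)$. If $\tilde{\mathcal X}$ is empty, play any action.

There are two readings of $D_t$. The original proof invokes the OFUL guarantee, whose hypotheses hold for the rounds after $t_0$. The original pseudocode also passes the exploration rounds to OFUL. Those rounds need not obey the linear model, and their features depend on their own noise through $\tilde\Theta$. We treat both readings.

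From now on, set $\delta=1/(2\sqrt T)$ and $\ell=\log(3kT/\delta)$.

**Theorem 4.3.** *Let Assumptions 2.1–2.3 hold, and take $0<\nu\le\nu_*$ and $S=\sqrt{5k}$. For sufficiently large constants $C,C'$, Algorithm 1 satisfies*
$$R_T=\tilde O\big(kt_0+kd\sqrt T\big),$$
*both in expectation and with probability $1-O(T^{-1/2})$, in each of the following cases:*

*(a) $D_t=\{t_0+1,\dots,t-1\}$, $\ \delta'=\delta$, and $t_0\ge Ck^7d^2\nu^{-4}\ell$;*

*(b) $D_t=\{1,\dots,t-1\}$, $\ \delta'=e^{-C'kd\ell}$, and $t_0\ge C(k^7d^2\nu^{-4}\vee k^{11}d^5)\ell$.*

The original choices $\nu=\nu_*$ and $t_0=\tilde\Theta(k^{13}d^3(\nu_*^{-8}\vee d^4))$ are allowed in both cases, and they give (1). With the smallest allowed $t_0$, the first term of (1) improves to $k^8d^2/\nu_*^4$ in case (a) and to $k^{12}d^5$ in case (b).

The original pseudocode leaves the confidence level $\delta'$ unspecified, and the original proof takes $\delta'=\delta$, as in (a). In (b) we use a smaller level. The radius is $O(\sqrt{kd\ell})$ in both cases.

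*Proof Sketch.* Exploration costs at most $kt_0$. By Theorem 3.2 and Lemma 4.2, what remains is a linear bandit in dimension $2kd$ whose action set contains $x^*$. There OFUL has regret $\tilde O(kd\sqrt T+k^2d)$. Appendix D proves (a), and Appendix E proves (b).

### 4.3 OFU-ReLU with an Unknown Gap

By Proposition 4.1, the choice $\nu=1/(2k)$ is always valid.

**Corollary 4.4.** *Assume only Assumptions 2.1 and 2.3. Run Algorithm 1 as in case (a), with $\nu=1/(2k)$, $S=\sqrt5\,k$, $\lambda=1/k$ and $t_0=\lceil Ck^{11}d^2\ell\rceil$, where $C$ is large enough in terms of $\sigma$. Then*
$$\mathbb E R_T=\tilde O\big(k^{12}d^2+kd\sqrt T\big).$$

The proof is at the end of Appendix D. This improves on the guarantee for the batched algorithm OFU-ReLU+ (Xu et al., 2024, Theorem 4.4), so we do not analyze that algorithm.

## 5. Conclusion

Beyond standard least squares and linear bandit theory, the $\sqrt T$ regret of OFU-ReLU rests on two elementary facts. Narrow Gaussian averages detect individual neurons, and the longest subset sum of the neurons is not nearly orthogonal to any of them. Both arguments use the positivity of the output weights. We have not tried to optimize the powers of $k$.

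## A. Proof of Proposition 3.1

For a unit vector $u$ and $0<s\le1$, define
$$K_{u,s}(\theta)=\sqrt{1-(1-s^2)(u^\top\theta)^2}.$$

**Step 1: one Gaussian average.** Let $G\sim N(0,I)$ and $X\sim N(0,I-(1-s^2)uu^\top)$. For a unit vector $\theta$, the variable $\theta^\top X$ has standard deviation $K_{u,s}(\theta)$. Hence $\mathbb E\,g(\theta^\top X)=K_{u,s}(\theta)/\sqrt{2\pi}$.

The density of $X$ is at most $1/s$ times that of $G$, and $h=f_\Theta-f_{\Theta^*}$ is positively homogeneous. So
$$|\mathbb E\,h(X)|\le\frac{\mathbb E|h(G)|}{s}=\frac{\mathbb E\|G\|\cdot\eta}{s}\le\frac{\sqrt d\,\eta}{s}.$$
In other words,
$$\Big|\sum_iK_{u,s}(\theta_i)-\sum_iK_{u,s}(\theta_i^*)\Big|\le\frac{\sqrt{2\pi d}\,\eta}{s}.\tag{2}$$

**Step 2: two widths.** Fix a neuron $u=\theta_j^*$ and let $a=\min_i\sqrt{1-(u^\top\theta_i)^2}$. If $a=0$, then some $\theta_i$ equals $\pm u$. Otherwise take $s=a/(3k)$ and
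$$\psi(\theta)=K_{u,2s}(\theta)-K_{u,s}(\theta)=\frac{3s^2(u^\top\theta)^2}{K_{u,2s}(\theta)+K_{u,s}(\theta)}\ge0.$$
Since $\psi(u)=s$, we have $\sum_i\psi(\theta_i^*)\ge s$. On the other hand, $\sum_i\psi(\theta_i)\le k\cdot3s^2/(2a)=s/2$. Applying (2) at widths $s$ and $2s$ gives
$$\frac s2\le\frac{3\sqrt{2\pi d}\,\eta}{2s}.$$
Therefore
$$\min_{i,\pm}\|\theta_i\pm u\|^2=2\min_i\big(1-|u^\top\theta_i|\big)\le2a^2=18k^2s^2\le54\sqrt{2\pi d}\,k^2\eta\le144\,k^2\sqrt d\,\eta.$$
The same argument applies with the two networks exchanged. ∎

## B. Proof of Theorem 3.2

**Lemma B.1.** *Fix $M\ge1\vee\sigma$. Put $\tilde h=f_{\tilde\Theta}-f_{\Theta^*}$ and $z=kd\log(3kn/\delta)$. With probability at least $1-2\delta$, if $\|\tilde h\|_\infty\le M$ then $\mathbb E_p\tilde h^2\le50M^2z/n$.*

*Proof.* Let $\mathcal H$ consist of the functions $h=f_\Theta-f_{\Theta^*}$ with $\|h\|_\infty\le M$. Put
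$$W(h)=\sum_{t\le n}\big(h(x_t)^2-2\xi_th(x_t)\big).$$
This is the excess empirical loss over $\Theta^*$, so $W(\tilde h)\le0$.

Fix $h\in\mathcal H$ and let $\gamma=1/(4M^2)$. Subgaussianity and the bound $e^{-v}\le1-v/2$ on $[0,1]$ give
$$\mathbb E\,e^{-\gamma W(h)}\le\big(\mathbb E_p\,e^{-\gamma h^2/2}\big)^n\le e^{-\gamma n\mathbb E_ph^2/4}.$$

Apply the volumetric covering bound to the parameters, in the norm $\max_i\|\theta_i\|$ at scale $\delta/(kn)$. It yields a $(\delta/n)$-net $\mathcal N\subseteq\mathcal H$ for $\|\cdot\|_\infty$ with $|\mathcal N|\le(3kn/\delta)^{kd}=e^z$. By Markov's inequality and a union bound, except with probability $e^{-z}\le\delta$,
$$n\,\mathbb E_ph^2\le4W(h)+32M^2z\qquad\text{for all }h\in\mathcal N.$$
Markov's inequality also gives $\sum_t|\xi_t|\le n\sigma/\delta$, except with probability $\delta$.

Suppose both bounds hold and $\tilde h\in\mathcal H$. Choose $h\in\mathcal N$ within $\delta/n$ of $\tilde h$. Then $W(h)\le W(\tilde h)+2M\delta+2\sigma\le4M$, and hence
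$$n\,\mathbb E_p\tilde h^2\le n\,\mathbb E_ph^2+2M\le18M+32M^2z\le50M^2z.\qquad∎$$

To prove the theorem, take $M=k\vee\sigma$, so that $\|\tilde h\|_\infty\le M$ always holds. Assumption 2.3 gives $\eta=\mathbb E_\mu|\tilde h|\le(\mathbb E_p\tilde h^2)^{1/2}$. By Proposition 3.1, with probability at least $1-2\delta$,
$$\rho(\tilde\Theta,\Theta^*)\le12kd^{1/4}\sqrt\eta\le12kd^{1/4}(50M^2z/n)^{1/4}\le\rho_n.\qquad∎\tag{3}$$

## C. Proofs of Proposition 4.1 and Lemma 4.2

*Proof of Proposition 4.1.* For $A\subseteq\{1,\dots,k\}$, let $v_A=\sum_{i\in A}\theta_i^*$. Then $f_{\Theta^*}(x)=\max_Av_A^\top x$, so the optimal reward is $m=\max_A\|v_A\|\in[1,k]$.

Choose $A$ with $v_A^\top x^*=m$. Since $\|v_A\|\le m$, this forces $v_A=mx^*$. Adding $j$ to $A$, or removing it, produces another subset sum. So for the appropriate sign,
$$m^2\ge\|mx^*\pm\theta_j^*\|^2=m^2\pm2m\,\theta_j^{*\top}x^*+1.$$
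Thus $|\theta_j^{*\top}x^*|\ge1/(2m)\ge1/(2k)$. ∎

*Proof of Lemma 4.2.* Each $\tilde\theta_i$ is within $\nu/2$ of some $\pm\theta_j^*$. Hence $|\tilde\theta_i^\top x^*|\ge\nu_*-\nu/2\ge\nu/2$, and $x^*\in\tilde{\mathcal X}$.

For each $j$, choose $i$ and $\epsilon\in\{\pm1\}$ with $\|\epsilon\tilde\theta_i-\theta_j^*\|\le\rho$. Define
$$q_j(x)=\begin{cases}J_i(x)\,\theta_j^{*\top}x,&\epsilon=1,\\ (1-J_i(x))\,\theta_j^{*\top}x,&\epsilon=-1.\end{cases}$$
Since $1-J_i=J_i+2(\frac12-J_i)$, we have $q_j=\phi^\top w_j$, where $w_j$ is supported on the $i$th pair of blocks and $\|w_j\|^2\le5$.

If $q_j(x)\ne g(\theta_j^{*\top}x)$, then $\theta_j^{*\top}x\neq0$, and $\epsilon\tilde\theta_i^\top x$ is zero or has the opposite sign. In that case
$$|\tilde\theta_i^\top x|<|\tilde\theta_i^\top x|+|\theta_j^{*\top}x|\le\rho,\tag{4}$$
so $x\notin\tilde{\mathcal X}$. Thus $w^*=\sum_jw_j$ represents $f_{\Theta^*}$ on $\tilde{\mathcal X}$, and $\|w^*\|\le\sqrt5\,k$. If Assumption 2.2 holds and $\rho<\alpha_0/2$, the $w_j$ have disjoint supports, so $\|w^*\|^2\le5k$. ∎

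## D. Proofs of Theorem 4.3(a) and Corollary 4.4

We may assume $t_0<T$, since otherwise $R_T\le kt_0$. For large $C$, we have $\rho_{t_0}\le\nu/2$ and $\rho_{t_0}<\alpha_0/2$. By Theorem 3.2, Lemma 4.2 then applies with probability at least $1-2\delta$ and gives $\|w^*\|\le S$.

On this event, $y_\tau=\phi_\tau^\top w^*+\xi_\tau$ for all $\tau>t_0$. Hence
$$\|\hat w_t-w^*\|_{V_t}=\Big\|\sum_{\tau\in D_t}\xi_\tau\phi_\tau-\lambda w^*\Big\|_{V_t^{-1}}\le\Big\|\sum_{\tau\in D_t}\xi_\tau\phi_\tau\Big\|_{V_t^{-1}}+\sqrt\lambda\,S.\tag{5}$$
By Lemma F.1, $w^*\in\mathcal C_t$ for all $t>t_0$, except with further probability $\delta$.

Since $x^*\in\tilde{\mathcal X}$, the choice of $x_t$ now gives
$$r_t\le\max_{w\in\mathcal C_t}(w-w^*)^\top\phi_t\le2\beta_t\|\phi_t\|_{V_t^{-1}}.$$
Put $a_t=\min(1,\|\phi_t\|_{V_t^{-1}})$. As $r_t\le k$, we get $r_t\le2\beta_Ta_t+ka_t^2$.

We have $\|\phi_t\|^2\le5k/4$. So Lemma F.2 gives $\log\det(V_t/\lambda)\le\Lambda$ and $\sum_{t>t_0}a_t^2\le2\Lambda$, where $\Lambda=2kd\log(1+T/\lambda)=O(kd\ell)$. In particular, $\beta_T=O(\sqrt{kd\ell})$. By Cauchy–Schwarz,
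$$R_T\le kt_0+2\beta_T\sqrt{2T\Lambda}+2k\Lambda=\tilde O(kt_0+kd\sqrt T).\tag{6}$$
The exceptional events add at most $3\delta kT=O(k\sqrt T)$ to the expectation. ∎

*Proof of Corollary 4.4.* Proposition 4.1 gives $\nu\le\nu_*$. The argument above used Assumption 2.2 only to obtain $\|w^*\|\le S$, and Lemma 4.2 provides this without separation when $S=\sqrt5\,k$. With $\lambda=1/k$, we have $\sqrt\lambda S=\sqrt{5k}$ and still $\Lambda=O(kd\ell)$. So (6) holds. ∎

## E. Proof of Theorem 4.3(b)

This appendix is needed only when OFUL reuses the exploration samples. Assume again that $n=t_0<T$, and write
$$\tilde h=f_{\tilde\Theta}-f_{\Theta^*},\qquad\eta=\mathbb E_\mu|\tilde h|,\qquad\rho=\rho(\tilde\Theta,\Theta^*).$$
We work on the event (3), where Lemma 4.2 applies as before. It suffices to show that $w^*\in\mathcal C_t$ for all $t>t_0$, except with probability $O(\delta)$. The derivation of (6) is then unchanged.

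Let $s=c/k$, where the constant $c\le\min(1/10,\alpha_0^2/16)$ is chosen in Step 1. For large $C$, (3) gives
$$\rho\le12kd^{1/4}\sqrt\eta\le s.\tag{7}$$

**Step 1: $\rho=O(k\sqrt d\,\eta)$.** Assume $\rho>0$. Reorder the estimated neurons and change their signs to get $\theta_1,\dots,\theta_k$ with $\max_i\|\theta_i-\theta_i^*\|=\rho$. This does not affect the left side of (2).

Let $j$ attain the maximum, and let $\omega\in[\rho,2s]$ be the angle between $\theta_j^*$ and $\theta_j$. Choose $u,u'$ so that $u,\theta_j^*,\theta_j,u'$ lie in this order on a great circle, with successive angles $s,\omega,s$. Put $\psi=K_{u,s}-K_{u',s}$.

At angle $z$ from $u$, the function $K_{u,s}$ equals $\kappa(z)=\sqrt{s^2+(1-s^2)\sin^2z}$. On $[s,3s]$, we have $\kappa'(z)\ge(1-s^2)\sin z\cos z/(\sqrt2\,z)\ge1/2$. Therefore
$$\psi(\theta_j)-\psi(\theta_j^*)=2\big(\kappa(s+\omega)-\kappa(s)\big)\ge\rho.$$

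Now let $i\ne j$, and let $\theta$ lie on the segment from $\theta_i^*$ to $\theta_i$. By Assumption 2.2,
$$|u^\top\theta|,\ |u'^\top\theta|\le1-\alpha_0^2/2+4s\le1-\alpha_0^2/4.$$
On this range, the first two derivatives of $z\mapsto\sqrt{1-(1-s^2)z^2}$ are bounded in terms of $\alpha_0$ alone. As $\|u-u'\|\le4s$, it follows that $\|\nabla\psi(\theta)\|\le C_0s$, with $C_0$ depending only on $\alpha_0$.

Take $c\le1/(2C_0)$. Applying (2) at $u$ and at $u'$ gives
$$\frac\rho2\le\rho-C_0ks\rho\le\sum_i\big(\psi(\theta_i)-\psi(\theta_i^*)\big)\le\frac{2\sqrt{2\pi d}\,\eta}{s},$$
which is the claim.

**Step 2: a faster rate.** Since $g(z)=(z+|z|)/2$, the even part of $\tilde h$ is bounded by $k\rho/2\le1/2$ on $\mathcal X$. The odd part is a linear function $v^\top x$, and
$$\sqrt{2/\pi}\,\|v\|=\mathbb E|v^\top G|\le\mathbb E|\tilde h(G)|\le\sqrt d\,\eta.$$
By (7), $\|v\|\le1/2$, and so $\|\tilde h\|_\infty\le1$. Apply Lemma B.1 with $M=1\vee\sigma$, and then Step 1. Except with probability $2\delta$, for a constant $C_1$,
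$$\rho\le\bar\rho:=C_1\sqrt{k^3d^2\ell/n}.$$

**Step 3: the model error.** Let $b_t=f_{\Theta^*}(x_t)-\phi_t^\top w^*$, which vanishes for $t>n$. By (4), neuron $j$ contributes to $b_t$ only if $|\theta_j^{*\top}x_t|\le\bar\rho$, and it then contributes at most $\bar\rho$.

Let $N_j$ count the rounds $t\le n$ with $|\theta_j^{*\top}x_t|\le\bar\rho$. It is binomial, with mean at most $n\bar\rho\sqrt d$ by Lemma F.3. Since $\mathbb Ee^{N_j}\le e^{2\mathbb EN_j}$, we have $N_j\le2n\bar\rho\sqrt d+\ell$ for all $j$, except with probability $ke^{-\ell}\le\delta$. Using $n\ge k^{11}d^5\ell$,
$$\sum_tb_t^2\le k\bar\rho^2\sum_jN_j=O\Big(\frac{k^{13/2}d^{7/2}\ell^{3/2}}{\sqrt n}+\frac{k^5d^2\ell^2}{n}\Big)=O(kd\ell).$$

**Step 4: the noise.** Condition on $x_1,\dots,x_n$. Homogeneous halfspaces have VC dimension at most $d$, so they cut out at most $(n+1)^d$ subsets of these points (Sauer, 1972). The array $(J_i(x_t))_{i\le k,\,t\le n}$ therefore has at most $(n+1)^{kd}\le e^{kd\ell}$ possible values.

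For each possible array, form the feature sequence that uses this array in rounds $t\le n$ and the actual features afterwards. Each such sequence is predictable. Apply Lemma F.1 to each, with failure probability $\delta e^{-kd\ell}$. One of the sequences is the actual one, so except with probability $\delta$, for all $t\le T$,
$$\Big\|\sum_{\tau<t}\xi_\tau\phi_\tau\Big\|_{V_t^{-1}}\le\sigma\sqrt{\Lambda+4kd\ell}=O(\sqrt{kd\ell}).$$

Finally, the model error adds $\|\sum_{\tau<t}b_\tau\phi_\tau\|_{V_t^{-1}}$ to the bound (5). This term is at most $(\sum_\tau b_\tau^2)^{1/2}$, because $\sum_{\tau<t}\phi_\tau\phi_\tau^\top\preceq V_t$. Hence
$$\|\hat w_t-w^*\|_{V_t}\le O(\sqrt{kd\ell})+\sqrt\lambda\,S\le\beta_t$$
once $C'$ is large enough. The total failure probability is at most $6\delta$. ∎

## F. Useful Lemmas

In the first two lemmas, $\phi_1,\phi_2,\ldots\in\mathbb R^m$ and $V_t=\lambda I+\sum_{\tau<t}\phi_\tau\phi_\tau^\top$.

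**Lemma F.1** (Abbasi-Yadkori et al., 2011, Theorem 1). *Let $(\mathcal F_t)$ be a filtration. Suppose $\phi_t$ is $\mathcal F_{t-1}$-measurable, and $\xi_t$ is $\mathcal F_t$-measurable and $\sigma$-subgaussian given $\mathcal F_{t-1}$. For any $\delta\in(0,1)$, with probability at least $1-\delta$, for all $t$,*
$$\Big\|\sum_{\tau<t}\xi_\tau\phi_\tau\Big\|_{V_t^{-1}}\le\sigma\sqrt{\log\det(V_t/\lambda)+2\log(1/\delta)}.$$

**Lemma F.2** (Abbasi-Yadkori et al., 2011, Lemmas 10 and 11). *If $\|\phi_t\|\le L$ for all $t$, then*
$$\sum_{t\le N}\min\big(1,\|\phi_t\|^2_{V_t^{-1}}\big)\le2\log\det(V_{N+1}/\lambda)\le2m\log\Big(1+\frac{NL^2}{\lambda m}\Big).$$

The last lemma is used only in Appendix E.

**Lemma F.3.** *Under Assumption 2.3, $p(|u^\top x|\le a)\le a\sqrt d$ for every unit vector $u$ and every $a>0$.*

*Proof.* Suppose first that $p=\mu$. The bound is direct for $d\le2$. For $d\ge3$, it holds because the density of $u^\top x$ is at most $\sqrt{d/(2\pi)}$.

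For general $p$, note that by rotation any unit vector $\theta$ is a neuron of some admissible $\Theta^*$. Negating that neuron changes the network by $-\theta^\top x$. Assumption 2.3 thus gives $\mathbb E_p|\theta^\top x|\ge\mathbb E_\mu|\theta^\top x|$. Both sides are continuous in $\theta$ and have the same average over the sphere, so they are equal.

An even finite measure $q$ on the sphere is determined by the function $\theta\mapsto\int|\theta^\top x|\,dq(x)$ (Schneider, 2014, §3.5). Hence the symmetrization of $p$ is $\mu$, and $p$ and $\mu$ agree on the symmetric set $\{|u^\top x|\le a\}$. ∎
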